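# Chain-of-Thought Provably Trades Length and Precision for Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-thought (CoT) can split a task that is exponentially hard for kernel regression into steps that are easy for it. We determine how large this gain can be. Consider a chain of kernel steps of norm at most $B$ that writes $M$ numbers in total and tolerates relative Gaussian noise $\sigma$ in its intermediate results. We prove that, at any fixed accuracy, one kernel step of norm $(2B)^{O(M/\sigma)}$ can replace the whole chain. This holds for arbitrary feature maps and any number of steps. Conversely, we use algebraic-geometry codes to build decompositions that attain the bound. For $n$-bit parities, the best possible hardest step satisfies $\log(2B)=\Theta(1+\sigma n/M)$, at every length and every noise level below an absolute constant. It follows that a short chain can help substantially only if it amplifies errors. If each of $k$ thoughts has width $m$ and affects the answer with Lipschitz constant $\Lambda$, the optimum for parities is $\log(2B)=\Theta(1+n/(k^2m\Lambda))$.

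## 1 Introduction

A hard problem often becomes easy to learn once its intermediate results are written down. CoT prompting (Wei et al., 2022) applies this idea to language models, and Yang et al. (2025) gave it a learning-theoretic form. Their learner fits each reasoning step by a linear map on fixed features and composes the fitted steps. They show that Transformers can run this learner in context, and that its sample complexity is governed by the hardest step. Parities, which defeat a single step, become learnable with two.

Their analysis carries a caveat. An error in an intermediate result is multiplied by the Lipschitz constants of all later steps. One might hope that a better decomposition would remove this effect, leaving a chain that is short, insensitive to errors, and easy at every step. Their lower bound does not exclude this, since it becomes vacuous for parities once the first step can adapt freely to the target. This leads to our question:

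*Over all decompositions and all feature maps, how easy can the hardest step be made if the chain has a given length and must tolerate errors of a given size?*

**Problem Setup.** Each step has the form $W_i\phi_i(\cdot)$, where the feature map $\phi_i$ is fixed and the weights $W_i$ depend on the target. We track the *cost* $B=\max_i\|W_i\|$, the *length* $M$, which counts the numbers written before the answer, and the relative *noise* $\sigma$ that these numbers can absorb. (Section 2)

### 1.1 Contributions

**Main Results.** The answer depends on length times precision, $M/\sigma$. Informally:

1. CoT can at best replace the cost of a task by a root of order $O(M/\sigma)$. Every noisy chain collapses to one kernel step of cost $(2B)^{O(M/\sigma)}$. (Section 3)
2. Parities attain this root, however the length is divided among the steps. Step-by-step least squares learns the optimal chain. (Section 4)

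From these results we obtain sharp bounds on how strongly a useful chain must compound its errors. We also obtain a length lower bound for chains of discrete tokens. (Section 5)

### 1.2 Related Work

Wies et al. (2023) and Malach (2024) showed that intermediate supervision makes parities learnable. Malach uses $O(\log n)$ threshold tokens and asks for complexity measures that yield bounds on CoT length. Hanneke et al. (2026) and Li (2026) study the sample complexity of a given class of chains. Zhang et al. (2026) and Li et al. (2026) bound the final error through amplification factors, and the former show that their bound is attained by a worst-case chain. We ask how small the amplification can be for the *best* chain. The closest lower bound is Theorem 4 of Yang et al. (2025), which builds on Malach & Shalev-Shwartz (2022). It covers one intermediate step drawn from a small finite set. Ours covers any number of steps and all weights of bounded norm.

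Polynomial approximation has long been used to embed nonlinear predictors in kernel spaces (Shalev-Shwartz et al., 2011). When it is applied layer by layer (Zhang et al., 2016), the degrees multiply. In our argument they add. Chandrasekaran et al. (2024) and Koehler & Wu (2025) approximate Gaussian smoothings of functions of a low-dimensional projection, which corresponds to one thought with linear features.

Our proofs borrow several ideas. Squares of band-limited functions are classical mollifiers (see Diakonikolas et al., 2010). Truncating a product of series by total order is the device behind the robust polynomials of Sherstov (2013). Our encoding of inner products is that of Aaronson & Wigderson (2009), in the algebraic-geometry form of Rubinstein (2018). Lifting a binary code to integer vectors is Construction A (Conway & Sloane, 1999). Our contributions are the collapse theorem for adaptive chains and the decompositions that match it.

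## 2 Preliminaries

Norms are Euclidean, Hilbert or operator norms unless marked otherwise, and $\log$ has base 2. Constants in $O$, $\Omega$ and $\Theta$ are absolute. We have not optimized them.

**Tasks.** A task $\mathcal P$ consists of a distribution $\mathcal D$ on $\mathcal X$ and a finite family of targets $f:\mathcal X\to\{\pm1\}$. With $f$ uniform in the family, put

$$\mathrm{Var}(\mathcal P)=\sup_{\varphi:\ \mathbb E_x\varphi(x)^2\le1}\ \mathbb E_f\big[(\mathbb E_x\,\varphi(x)f(x))^2\big],\qquad H(\mathcal P)=\log\frac1{\mathrm{Var}(\mathcal P)}.$$

This is the complexity measure used by Yang et al., with test functions normalized in $L^2$. The parity task has uniform $x\in\mathbb F_2^n$ and targets $(-1)^{\langle s,x\rangle}$ for $s\in\mathbb F_2^n$. Parseval's identity gives $H=n$.

**Step-by-Step Learning.** The algorithm $\mathcal A_{\rm CoT}$ of Yang et al. fits each step separately, by gradient descent on the squared loss from zero initialization. Its limit is the minimum-norm least-squares solution.

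**Our Setup.** We let every step read the input and all earlier thoughts. A chain has $k\ge1$ thoughts followed by an answer.

**Definition 1 (Chain).** *An architecture consists of widths $m_1,\dots,m_k\ge1$, with $m_{k+1}=1$, and measurable feature maps*

$$\phi_i:\mathcal X\times\mathbb R^{m_1}\times\dots\times\mathbb R^{m_{i-1}}\to\mathbb H,\qquad \|\phi_i(\cdot)\|\le1\qquad(i\le k+1),$$

*into a real separable Hilbert space. Its length is $M=m_1+\dots+m_k$. A chain of cost $B\ge1$ is a tuple $W$ of linear maps $W_i:\mathbb H\to\mathbb R^{m_i}$ with $\|W_i\|\le B$, such that each step $h_i=W_i\phi_i$ takes values in the unit ball.*

The last condition fixes the units: errors are measured against the largest thought that a step may write. Norm-constrained kernel regression learns a step from a number of examples polynomial in $B$, $m_i$ and the inverse accuracy, so $B$ measures the hardest step. If the features have dimension $K$, a change of coordinates gives $B\le\sqrt K$ (Appendix A.3). Our lower bounds on cost therefore also bound the feature dimension.

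**Definition 2 (Noise Tolerance).** *The run of a chain at noise level $\sigma$ is*

$$u_i=h_i(x,u_{<i})+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma^2I/m_i)\ \text{ independently}\qquad(i\le k).$$

*Its mean answer and its error on a target $f$ are*

$$F^W_\sigma(x)=\mathbb E_\xi\,h_{k+1}(x,u),\qquad \Delta_\sigma(W,f)=\tfrac12\,\mathbb E_{x,\xi}\big(h_{k+1}(x,u)-f(x)\big)^2 .$$

*An architecture solves $\mathcal P$ at cost $B$ and noise $\sigma$ if every target has a chain of cost $B$ with error at most $1/4$.*

Thus $\mathbb E\|\xi_i\|^2=\sigma^2$ at every width. For comparison, the constant answer $0$ has error $1/2$.

## 3 Collapse of Noise-Tolerant Chains

We first expand one noisy thought in polynomials (Section 3.1), and then combine the expansions along the chain (Section 3.2).

### 3.1 Expansion of a Single Thought

Later steps may depend on a thought in an arbitrary way, so they need not have good polynomial approximations. We instead approximate the *distribution* of the noisy thought, as a function of the intended thought $z$.

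**Lemma 1 (Gaussian Expansion).** *Let $0<\sigma\le1$, and let $g_z$ be the density of $\mathcal N(z,\sigma^2I/m)$ on $\mathbb R^m$. There are functions*

$$Q_j(z,u)=\sum_{0\le r\le30(m+j)/\sigma}\langle z^{\otimes r},b_{j,r}(u)\rangle\qquad(j=0,1,\dots)$$

*such that, whenever $\|z\|\le1$, we have $g_z=\sum_jQ_j(z,\cdot)$ in $L^1$ and*

$$\int|Q_j(z,u)|\,du\le2e^{-j},\qquad \sum_r\int\|b_{j,r}(u)\|\,du\le2e^{4(m+j)/\sigma}.$$

### 3.2 From Many Steps to One

**Theorem 2 (Collapse).** *Fix an architecture of length $M$, a noise level $0<\sigma\le1$ and an accuracy $0<\epsilon<1$. Put*

$$D=160\,\big(M+\ln(1/\epsilon)\big)/\sigma .$$

*There is a Hilbert-space feature map $\Phi$ on $\mathcal X$, with $\|\Phi(x)\|\le1$, such that every chain $W$ of cost $B$ has a vector $v_W$ satisfying*

$$\|v_W\|\le(2B)^D,\qquad \sup_x\big|F^W_\sigma(x)-\langle v_W,\Phi(x)\rangle\big|\le\epsilon .$$

*Proof Sketch.* Write the mean answer as an integral over transcripts $u=(u_1,\dots,u_k)$. For a fixed transcript, the features $\phi_i(x,u_{<i})$ do not depend on the weights. The weights enter only through the final linear step and a product of $k$ Gaussian densities. We expand each density by Lemma 1 and keep the terms of total order $O(k+\ln(1/\epsilon))$. The result is a polynomial of degree at most $D$ in the weights, and its coefficients supply $\Phi$. See Appendix A.2.

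**Implications.** If a chain has error $\eta$ at noise $\sigma$, then by Jensen's inequality the collapsed predictor has error at most $\eta+3\epsilon$. Kernel regression can compete with this predictor using final answers alone. So when $M/\sigma$ and the accuracy are fixed, CoT reduces the cost at most polynomially. The features are arbitrary, so this applies equally to chains that round, verify or correct their earlier thoughts.

## 4 Hardness of Learning with Chain-of-Thought

### 4.1 Lower Bound

The collapse theorem transfers the one-step lower bound to every chain.

**Theorem 3 (Error Lower Bound).** *In the setting of Theorem 2, assign to each target $f$ of $\mathcal P$ any chain $W_f$ of cost $B$. Then*

$$\mathbb E_f\,\Delta_\sigma(W_f,f)\ \ge\ \frac12-\epsilon-(2B)^D\sqrt{\mathrm{Var}(\mathcal P)} .\tag{1}$$

*Moreover, if $\mathbb E_{f,x}[f(x)F^{W_f}_\sigma(x)]\ge1/8$, then*

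$$\frac M\sigma\,\log(2B)\ \ge\ \frac{H(\mathcal P)}{1300}.\tag{2}$$

*In particular, (2) holds whenever the architecture solves $\mathcal P$ at cost $B$ and noise $\sigma$.*

The bound is independent of the decomposition, the learning algorithm and the sample size.

### 4.2 Matching Example: Learning Parities

Two simple chains for parity suggest the tradeoff. One writes a single number, the normalized count $|\{j:s_j=x_j=1\}|/n$, and tolerates noise of order $1/n$. The other, used by Yang et al., writes all $n$ masked input bits. It is $n$ times longer, yet one wrong bit still flips the answer. To match (2) at every length, we protect the thoughts by a code whose symbols are themselves short inner products.

**Lemma 4 (Coded Inner Products; after Rubinstein, 2018).** *For all $n,M\ge1$ there are an integer $n'\le342\lceil n/M\rceil$ and linear maps $U_t,V_t:\mathbb F_2^n\to\mathbb F_2^{n'}$, for $t\le M$, with the following property. If $\langle s,x\rangle\ne\langle s',x'\rangle$, then $\langle U_ts,V_tx\rangle\ne\langle U_ts',V_tx'\rangle$ for at least $M/112$ values of $t$.*

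**Theorem 5 (Learning Parities).** *Fix $n$, any widths with total length $M$, and $0<\sigma\le1/2000$. The infimum $B^*$ of the costs at which an architecture with these widths solves $n$-bit parities at noise $\sigma$ satisfies*

$$\log(2B^*)=\Theta\Big(1+\frac{\sigma n}M\Big).$$

*The upper bound is attained with error at most $2e^{-4M}$ and feature dimension at most $K=(M/\sigma)2^{O(1+\sigma n/M)}$. With probability $1-\delta$, step-by-step minimum-norm least squares recovers every step exactly from $O(K^2\log(kK/\delta))$ noise-free demonstrations.*

*Proof Sketch.* Cut each of the $M$ short inner products into $\ell\approx1/\sigma$ blocks. The $t$-th number of the chain counts the blocks of the $t$-th inner product that have odd parity. Each block depends on $O(1+\sigma n/M)$ fixed linear forms in $x$, so the count is a sum of small lookup tables. Modulo 2, the counts form the codeword of Lemma 4. The answer can therefore be decoded even when the noise corrupts a small constant fraction of them. See Appendix A.5.

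**Implications.** Parities have polynomial cost exactly when $M/\sigma=\Omega(n/\log n)$. Precision enters as $1/\sigma$ rather than $\log(1/\sigma)$. Up to constants, adding $b$ bits of precision to each number is worth as much as making the chain $2^b$ times longer. The number of steps does not affect the optimum. In particular, it is attained with $k=1$, by a two-step decomposition in the sense of Yang et al.

## 5 The Necessity of Compounding Error

We now consider chains that run without noise. In this section noise appears only in the proofs.

### 5.1 Stable Chains

**Definition 3 (Amplification).** *Let $A_i(x,u_{\le i})$ be the answer obtained by continuing a chain without noise from the thoughts $u_{\le i}$.*

- *The chain is **$\Lambda$-stable** if each $A_i$, for $1\le i\le k$, is $\Lambda$-Lipschitz in $u_i$ for all $x$ and $u_{<i}$.*
- *The chain is **$\Lambda$-Markov** if each $h_i$ depends only on $(x,u_{i-1})$, is $L_i$-Lipschitz in $u_{i-1}$, and $\prod_{j=i+1}^{k+1}L_j\le\Lambda$ for all $1\le i\le k$.*

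The first notion measures the actual effect of an error on the answer. The second is the stronger requirement that multiplying Lipschitz constants certifies stability. In our normalization, a chain whose compounding constant in Lemma 2 of Yang et al. equals $c$ is $\sqrt c$-Markov.

**Theorem 6 (Cost of Stability).** *Consider $k$ thoughts of width $m$, and let $\Lambda\ge10^4$. Let $B^*$ be the infimum of the costs at which $n$-bit parities can be solved without noise by chains of the stated kind.*

*(a) For $\Lambda$-stable chains,*
$$\log(2B^*)=\Theta\Big(1+\frac n{k^2m\Lambda}\Big).$$

*(b) For $\Lambda$-Markov chains,*
$$\log(2B^*)=\Omega\Big(1+\frac n{k^{3/2}m\Lambda}\Big),$$
*with a matching upper bound whenever $m\ge2k$.*

*Both lower bounds hold for every $\Lambda\ge1$ and every task, with $H(\mathcal P)$ in place of $n$.*

For a fixed number of steps of polynomial cost, width times amplification must therefore be $\Omega(n/\log n)$. At one extreme is a single number with amplification of order $n/\log n$. At the other are $O(n/\log n)$ numbers with constant amplification. The masking decomposition has width $n$ and, once scaled to the unit ball, amplification at least $\sqrt n$. The coded chain improves on both at once.

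### 5.2 Discrete Tokens

Call a chain a *token chain* if each thought is a scalar logit and later features read only its sign. It has *margin* $\gamma>0$ if every logit on every noise-free run has absolute value at least $\gamma$.

**Corollary 7 (Length and Margin).** *If an architecture with $k$ thoughts solves $\mathcal P$ without noise by token chains of cost $B$ and margin $\gamma$, then*

$$k\sqrt{\ln(16k)}\,\log(2B)=\Omega\big(\gamma H(\mathcal P)\big).$$

Thus $H(\mathcal P)$ yields length bounds of the kind Malach (2024) asked for, once the margin is specified. Any $O(\log n)$-token chain for parities with polynomially many features has margin $\tilde O(1/n)$, whatever the features are.

## 6 Conclusion and Discussion

For step-by-step kernel learning, the largest possible benefit of CoT is a root whose order is length times precision. Compounding error cannot be removed by a better decomposition without lengthening the chain or making a step harder.

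The results have several limits. They concern kernel steps with freely chosen features, do not charge for computing those features, and make no empirical claim about trained language models. Noise is measured against the largest possible thought, and measuring it against a typical thought is a different problem. Our matching constructions are for parities, and other tasks may gain less. Finally, we do not know whether Theorem 6(b) is tight when $m$ is much smaller than $k$.

## A Proofs

We use the following chi-squared tail bound, which follows from $\mathbb E\,e^{\chi_m^2/4}=2^{m/2}$:

$$\Pr[\chi^2_m>y]\le2^{m/2}e^{-y/4}.\tag{3}$$

### A.1 Lemma 1: Gaussian Expansion

Let $\psi=\sqrt{g_0}$, a unit vector in $L^2(\mathbb R^m)$. Its unitary Fourier transform $\hat\psi$ is real and even, and $\hat\psi^2$ is the density of $\mathcal N(0,mI/(4\sigma^2))$. The transform of $\sqrt{g_z}$ is $e^{-\mathrm i\langle z,\omega\rangle}\hat\psi(\omega)$.

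Fix an integer $t\ge m$, and put $R=2t/\sigma$ and $d=\lceil15t/\sigma\rceil$. Let $\alpha_r$ be the tensor-valued function whose transform is

$$\frac{(-\mathrm i\omega)^{\otimes r}}{r!}\,\mathbf 1\{\|\omega\|\le R\}\,\hat\psi(\omega).$$

It is real by Hermitian symmetry, and $\|\alpha_r\|_{L^2}\le R^r/r!$ by Plancherel's theorem. Define $q_z=\sum_{r<d}\langle z^{\otimes r},\alpha_r\rangle$.

Let $\|z\|\le1$. On $\|\omega\|\le R$, the Taylor remainder of $e^{-\mathrm i\langle z,\omega\rangle}$ is at most

$$R^d/d!\le(2e/15)^d\le e^{-15t}.$$

By (3), the mass of $\hat\psi^2$ outside this ball is $\Pr[\chi_m^2>16t^2/m]\le2^{m/2}e^{-4t}\le e^{-3.6t}$. Hence

$$\eta:=\|\sqrt{g_z}-q_z\|_{L^2}\le e^{-15t}+e^{-1.8t}\le0.45\,e^{-t}.$$

Set $P_t(z,u)=q_z(u)^2$. By Cauchy–Schwarz,

$$\|g_z-P_t(z,\cdot)\|_{L^1}\le\eta(2+\eta)\le e^{-t}.\tag{4}$$

As a polynomial in $z$, $P_t$ has degree at most $2(d-1)\le30t/\sigma$. Its coefficient tensors are $\sum_{r'+r''=r}\alpha_{r'}\otimes\alpha_{r''}$, with $r',r''<d$. Again by Cauchy–Schwarz, their $L^1$ norms sum to at most $(\sum_rR^r/r!)^2=e^{4t/\sigma}$.

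Take $Q_0=P_m$ and $Q_j=P_{m+j}-P_{m+j-1}$ for $j\ge1$. The degree and coefficient bounds follow at once. By (4), the series converges to $g_z$ and $\|Q_j(z,\cdot)\|_{L^1}\le2e^{-j}$. ∎

### A.2 Theorem 2: Collapse

**Expansion.** Let $g^{(i)}$, $Q^{(i)}$ and $b^{(i)}$ be the objects of Lemma 1 in dimension $m_i$. By Definition 2,

$$F^W_\sigma(x)=\int_{\mathbb R^M}h_{k+1}(x,u)\prod_{i=1}^kg^{(i)}_{h_i(x,u_{<i})}(u_i)\,du .$$

For $j\in\mathbb Z_{\ge0}^k$, write $|j|=\sum_ij_i$ and put

$$I_j(x)=\int_{\mathbb R^M}h_{k+1}(x,u)\prod_{i=1}^kQ^{(i)}_{j_i}\big(h_i(x,u_{<i}),u_i\big)\,du .$$

Every $h_i$ lies in the unit ball. Taking absolute values and integrating in the order $u_k,\dots,u_1$ gives $|I_j(x)|\le2^ke^{-|j|}$. The series of Lemma 1 converge in $L^1$ uniformly over $\|z\|\le1$. The same order of integration therefore lets us substitute them one factor at a time, and $F^W_\sigma=\sum_jI_j$.

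**Truncation.** Let $J=\lfloor4k+2\ln(1/\epsilon)\rfloor$. If $|j|>J$, then $e^{-|j|/2}\le\epsilon e^{-2k}$. Hence

$$\sum_{|j|>J}|I_j(x)|\le\epsilon\,e^{-2k}\Big(\frac2{1-e^{-1/2}}\Big)^k\le\epsilon .\tag{5}$$

**Factorization.** Below, $(j,r)$ ranges over pairs with $|j|\le J$ and $0\le r_i\le30(m_i+j_i)/\sigma$. Since $k\le M$, every such pair satisfies

$$1+|r|\le1+30(M+J)/\sigma\le D.$$

Define two vectors in $\mathbb H^{\otimes(1+|r|)}$ and a scalar:

$$\Psi_r(x,u)=\phi_{k+1}(x,u)\otimes\bigotimes_{i\le k}\phi_i(x,u_{<i})^{\otimes r_i},$$

$$Y_{j,r}(u)=W_{k+1}^\top\otimes\bigotimes_{i\le k}(W_i^\top)^{\otimes r_i}\,b^{(i)}_{j_i,r_i}(u_i),\qquad \beta_{j,r}(u)=\prod_{i\le k}\big\|b^{(i)}_{j_i,r_i}(u_i)\big\| .$$

Substituting $h_i=W_i\phi_i$ gives

$$\sum_{|j|\le J}I_j(x)=\sum_{j,r}\int\langle Y_{j,r}(u),\Psi_r(x,u)\rangle\,du,\qquad \|\Psi_r\|\le1,\qquad \|Y_{j,r}\|\le B^D\beta_{j,r}.$$

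Here $\Psi$ does not depend on $W$, $Y$ does not depend on $x$, and $\beta$ depends on neither. There are at most $2^{J+k}$ indices $j$, so Lemma 1 gives

$$Z:=\sum_{j,r}\int\beta_{j,r}(u)\,du\le2^{J+2k}e^{4(M+J)/\sigma}\le2^{8(M+J)/\sigma}\le2^D .$$

In the Hilbert space $\bigoplus_{j,r}L^2(\mathbb R^M;\mathbb H^{\otimes(1+|r|)})$, set

$$\Phi(x)=\Big(\sqrt{\beta_{j,r}/Z}\ \Psi_r(x,\cdot)\Big)_{j,r},\qquad v_W=\Big(\sqrt{Z/\beta_{j,r}}\ Y_{j,r}\Big)_{j,r},$$

with the value zero wherever $\beta_{j,r}=0$. Then $\|\Phi(x)\|\le1$ and $\|v_W\|\le ZB^D\le(2B)^D$. Also $\langle v_W,\Phi(x)\rangle=\sum_{|j|\le J}I_j(x)$. Together with (5), this proves the theorem. ∎

### A.3 Theorem 3: Lower Bound

Let $\Phi_1,\Phi_2,\dots$ be the coordinates of $\Phi$ in an orthonormal basis. Then

$$\mathbb E_f\big\|\mathbb E_x f\Phi\big\|^2=\sum_p\mathbb E_f(\mathbb E_xf\Phi_p)^2\le\mathrm{Var}(\mathcal P)\sum_p\mathbb E_x\Phi_p^2\le\mathrm{Var}(\mathcal P).$$

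Theorem 2 and Cauchy–Schwarz give

$$\mathbb E_{f,x}\big[fF_\sigma^{W_f}\big]\le\epsilon+(2B)^D\sqrt{\mathrm{Var}(\mathcal P)} .\tag{6}$$

Since $f^2=1$, every chain satisfies

$$\Delta_\sigma(W,f)\ge\tfrac12-\mathbb E_x\big[fF^W_\sigma\big].\tag{7}$$

These two inequalities prove (1).

Now suppose that the left side of (6) is at least $1/8$. Take $\epsilon=1/16$, so that $D\le605M/\sigma$. Then $H(\mathcal P)\le2D\log(2B)+8\le1300(M/\sigma)\log(2B)$, which is (2). By (7), error at most $1/4$ implies correlation at least $1/4$. This gives the last claim. ∎

**Finite-Dimensional Features.** Suppose that the range of $\phi_i$ spans a space of dimension at most $K$. Let $C$ be the closed absolutely convex hull of this range. By John's theorem, some invertible map $T$ of the span makes $TC$ lie in the unit ball and contain the ball of radius $K^{-1/2}$. Every chain has $\|W_iv\|\le1$ on $C$, so $\|W_iT^{-1}\|\le\sqrt K$. Replacing $(\phi_i,W_i)$ by $(T\phi_i,W_iT^{-1})$ preserves the step, and $T$ does not depend on the weights.

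### A.4 Lemma 4: Coded Inner Products

If $M<336$, let all $U_t$ and $V_t$ be the identity. Otherwise, let $\nu\ge8$ be the largest power of 8 with $42\nu\le M$. Then $\nu>M/336$.

We use the following consequence of the tower of Garcia & Stichtenoth (1996). *For every $\nu=8^j$ with $j\ge1$, there is a function field over $\mathbb F_{64}$ of genus at most $\nu$ with at least $7\nu+1$ rational places.*

Fix one rational place $P_\infty$ and a set $\mathcal R$ of $7\nu$ others. Let $\mathcal L(d)$ be the space of functions with no poles except one of order at most $d$ at $P_\infty$. A nonzero element of $\mathcal L(d)$ has at most $d$ zeros, so evaluation on $\mathcal R$ is injective on $\mathcal L(2\nu)$. Riemann's inequality gives $\dim\mathcal L(2\nu)>\nu$. Hence there are a set $I\subset\mathcal R$ of size $\nu$ and a linear map $E:\mathbb F_{64}^I\to\mathcal L(2\nu)$ with $E(w)|_I=w$.

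Choose a basis $e_1,\dots,e_6$ of $\mathbb F_{64}$ over $\mathbb F_2$. Pad $s$ and $x$ with zeros. Pack the bits of $s$ into field elements using this basis, and those of $x$ using its trace-dual basis. This gives vectors $s_1,\dots,s_A,x_1,\dots,x_A\in\mathbb F_{64}^I$, where $A=\lceil n/(6\nu)\rceil$. Put

$$p_{s,x}=\sum_{\alpha\le A}E(s_\alpha)E(x_\alpha)\in\mathcal L(4\nu),\qquad\text{so that}\qquad \langle s,x\rangle=\mathrm{Tr}\sum_{P\in I}p_{s,x}(P).$$

If $\langle s,x\rangle\ne\langle s',x'\rangle$, then $p_{s,x}\ne p_{s',x'}$. These two functions therefore differ on at least $3\nu>M/112$ places of $\mathcal R$.

Consider the $42\nu$ bits $\mathrm{Tr}(e_\mu\,p_{s,x}(P))$, for $P\in\mathcal R$ and $\mu\le6$. At each place where the functions differ, at least one bit differs. Each bit equals

$$\sum_{\alpha\le A}\mathrm{Tr}\Big(\big(e_\mu E(s_\alpha)(P)\big)\cdot E(x_\alpha)(P)\Big).$$

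In the two dual bases, this is an inner product of binary vectors that are linear in $s$ and in $x$, respectively. Their length is $n'=6A\le n/\nu+6\le342\lceil n/M\rceil$. Use zero maps for the remaining $M-42\nu$ positions. ∎

### A.5 Theorem 5: Learning Parities

The lower bound follows from (2) and $B\ge1$. We describe the construction for an arbitrary integer $\ell\ge1$, since it is reused in Appendix A.6.

**Thoughts.** Apply Lemma 4. Pad $U_ts$ and $V_tx$ with zeros and cut them into $\ell$ blocks, $U_{t,b}s$ and $V_{t,b}x$ for $b\le\ell$, each of length

$$a=\lceil n'/\ell\rceil\le342\,\lceil n/(M\ell)\rceil .\tag{8}$$

Define the counters

$$N_t(s,x)=\big|\{b\le\ell:\langle U_{t,b}s,V_{t,b}x\rangle=1\}\big|\in\{0,\dots,\ell\}.$$

Then $N_t\equiv\langle U_ts,V_tx\rangle\pmod 2$. Partition the $M$ indices into sets $S_i$ of sizes $m_i$. The $i$-th thought is $(N_t)_{t\in S_i}/(\ell\sqrt{m_i})$, which lies in the unit ball.

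**Cost.** Let $\phi_i(x)$ concatenate the one-hot encodings of $V_{t,b}x\in\mathbb F_2^a$, over $t\in S_i$ and $b\le\ell$, divided by $\sqrt{m_i\ell}$. This is a unit vector of dimension at most $K:=M\ell2^a$, and it does not depend on $s$.

Row $t$ of $W_i$ consists of the $\{0,1\}$-valued truth tables of $v\mapsto\langle U_{t,b}s,v\rangle$, for $b\le\ell$, divided by $\sqrt\ell$. Then $W_i\phi_i(x)$ is the $i$-th thought. The rows have disjoint supports and norms at most $2^{a/2}$. Hence $\|W_i\|\le2^{a/2}$.

**Answer.** Let $\mathcal C_0$ and $\mathcal C_1$ be the sets of vectors $N(s,x)$, over all pairs with $\langle s,x\rangle=0$ and $\langle s,x\rangle=1$ respectively. By Lemma 4, their $\ell_1$ distance is at least $\rho=M/112$. Define

$$G(N)=\mathrm{clip}_{[-1,1]}\big(2-4\,\mathrm{dist}_1(N,\mathcal C_0)/\rho\big).$$

This function does not depend on the target and is $(448/M)$-Lipschitz in $\ell_1$. It equals $(-1)^{\langle s,x\rangle}$ within $\ell_1$ distance $M/448$ of $N(s,x)$. The answer step has weight 1 and the single feature $G(\tilde N)$, where $\tilde N=(\ell\sqrt{m_i}\,u_i)_{i\le k}$.

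**Noise.** Take $\ell=\lfloor1/(2000\sigma)\rfloor\ge1/(4000\sigma)$. Then (8) gives $a=O(1+\sigma n/M)$, which yields the claimed cost and dimension. The vector $\tilde N-N$ has law $\mathcal N(0,\ell^2\sigma^2I_M)$. Using $\|\cdot\|_1\le\sqrt M\|\cdot\|_2$ and (3),

$$\Pr\big[\|\tilde N-N\|_1>M/448\big]\le\Pr\big[\chi_M^2>(2000/448)^2M\big]\le e^{-4M}.$$

The loss never exceeds 2, so the error is at most $2e^{-4M}<1/4$.

**Learning.** Minimum-norm least squares returns $W_i\Pi_i$, where $\Pi_i$ projects onto the span of the observed feature vectors. It suffices that these vectors span the whole range of $\phi_i$.

Any function of $V_{t,b}x$ is a combination of at most $2^a$ characters. So every linear functional $p(x)$ of $\phi_i(x)$ has at most $K$ nonzero Fourier coefficients. If $p\not\equiv0$, then

$$\|p\|_\infty^2\le K\,\mathbb E p^2\le K\,\|p\|_\infty^2\Pr[p\ne0],$$

and so $\Pr[p\ne0]\ge1/K$. While the observed span is incomplete, apply this to a functional that vanishes on the span but not on the whole range. A fresh demonstration then enlarges the span with probability at least $1/K$.

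Take $K$ batches of $\lceil K\ln(kK/\delta)\rceil$ demonstrations. Each batch fails to enlarge an incomplete span with probability at most $\delta/(kK)$. By a union bound, all $k$ spans are complete with probability at least $1-\delta$. The answer feature is $\pm1$ on every demonstration, so its weight is also recovered. ∎

### A.6 Theorem 6: Cost of Stability

**Lower Bounds.** By (7), chains that solve the task without noise have correlation at least $1/4$ with their targets. So (2) applies to any $0<\sigma\le1$ for which $|F_\sigma^W-F_0^W|\le1/8$ everywhere.

*(a)* Let $A_0(x)=F_0^W(x)$. By definition, $A_{i-1}(x,u_{<i})=A_i(x,u_{<i},h_i(x,u_{<i}))$. Along a noisy run, therefore,

$$|A_i(x,u_{\le i})-A_{i-1}(x,u_{<i})|\le\Lambda\|\xi_i\|.$$

Summing over $i$ and taking expectations gives $|F_\sigma^W-F_0^W|\le k\Lambda\sigma$. Apply (2) with $\sigma=1/(8k\Lambda)$ and $M=km$.

*(b)* Fix $x$, let $z_i$ be the noise-free thoughts, and put $d_i=\mathbb E\|u_i-z_i\|^2$. The noise $\xi_i$ is centered and independent of the past. Hence $d_1=\sigma^2$ and $d_i\le L_i^2d_{i-1}+\sigma^2$. It follows that

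$$|F_\sigma^W(x)-F_0^W(x)|^2\le L_{k+1}^2d_k\le\sigma^2\sum_{i=1}^k\prod_{j=i+1}^{k+1}L_j^2\le k\Lambda^2\sigma^2 .$$

Apply (2) with $\sigma=1/(8\sqrt k\,\Lambda)$.

**Upper Bound for (a).** Use the chain of Appendix A.5 with $\ell=\lfloor k\Lambda/448\rfloor$. No thought reads an earlier one. Changing $u_i$ by a vector $v$ changes $\tilde N$ by at most $\ell m\|v\|$ in $\ell_1$. It therefore changes the answer by at most $448\ell\|v\|/k\le\Lambda\|v\|$. By (8), $\log(2B)=O(1+n/(k^2m\Lambda))$.

**Upper Bound for (b).** We apply the code twice. Each step writes counters for one symbol of an outer codeword, and the next step decodes that symbol into a memory register. Put

$$m'=m-k\ge m/2,\qquad \ell=\lfloor\Lambda\sqrt k/10^4\rfloor\ge\sqrt k/2,\qquad \tau=1/(896\ell).$$

Apply Lemma 4 with $k$ positions. This gives bits $c_i=\langle U_is,V_ix\rangle$, which are inner products of length $n'\le342\lceil n/k\rceil$. To each one, apply the construction of Appendix A.5 with one thought of $m'$ counters. We obtain counter vectors $N^{(i)}$ and a decoder $G$ with $G(N^{(i)})=(-1)^{c_i}$. By (8), the block length satisfies

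$$a\le342\,\lceil n'/(m'\ell)\rceil=O\big(1+n/(k^{3/2}m\Lambda)\big).$$

The function $\Gamma(v)=\tau G(2\ell\sqrt{m'}\,v)$ has Euclidean Lipschitz constant at most $896\ell\tau=1$. Write a thought as $(\mu,v)\in\mathbb R^k\times\mathbb R^{m'}$. Set $T_0=0$ and, for $1\le i\le k$,

$$T_i(\mu,v)=\big(\bar\mu_1,\dots,\bar\mu_{i-1},\Gamma(v),0,\dots,0\big)\in\mathbb R^k,$$

where the bar denotes clipping to $[-\tau,\tau]$. Each $T_i$ is 1-Lipschitz and has norm at most $\tau\sqrt k\le1/2$. For $i\le k$, define

$$h_i(x,u_{i-1})=\Big(T_{i-1}(u_{i-1}),\ \frac{N^{(i)}}{2\ell\sqrt{m'}}\Big).$$

This step lies in the unit ball and is 1-Lipschitz in $u_{i-1}$. Its feature vector consists of $T_{i-1}(u_{i-1})$ and one half of the counter features, so it has norm at most 1. Its weight matrix is block diagonal, with the identity and the counter weights as blocks, so it has norm at most $2^{a/2}$.

On the noise-free run, $T_k(u_k)=\tau\big((-1)^{c_1},\dots,(-1)^{c_k}\big)$. Let $\mathcal M_0$ be the set of these vectors over all pairs with $\langle s,x\rangle=0$. By Lemma 4, the vectors with $\langle s,x\rangle=1$ lie at Euclidean distance at least $\rho'=2\tau\sqrt{k/112}$ from $\mathcal M_0$. Let the answer step have weight 1 and the single feature

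$$\max\big\{-1,\ 1-2\,\mathrm{dist}_2(T_k(u_k),\mathcal M_0)/\rho'\big\}.$$

The answer is always correct. Its Lipschitz constant is at most $2/\rho'=896\,\ell\sqrt{112/k}\le\Lambda$. Hence the chain is $\Lambda$-Markov and has the claimed cost. ∎

### A.7 Corollary 7: Length and Margin

Take $\sigma=\gamma/\sqrt{2\ln(16k)}$, which is at most 1 because $\gamma\le1$. Suppose that all earlier tokens agree with the noise-free run. Then the next logit has absolute value at least $\gamma$, and the noise flips its sign with probability at most $e^{-\gamma^2/(2\sigma^2)}=1/(16k)$. The noisy and noise-free answers therefore agree with probability at least $15/16$, so $|F_\sigma^W-F_0^W|\le1/8$. As in Appendix A.6, inequality (2) applies, now with $M=k$. ∎
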